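# The Exact High Frequency Limit of Current-Mode Control Under Repeating Interference: Optimal Linear and Nonlinear Control Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sensor interference destabilizes peak current-mode control at high switching frequency. Existing stability criteria each concern one particular remedy. This article determines what can be achieved by all causal controllers, including nonlinear ones and ones with memory. The setting is the constant off-time loop with linear ramps, sensed during the on time. The interference repeats every cycle and consists of tones of total amplitude at most $A$, at any frequencies above $\omega_l$. There are three results.

(i) A controller that detects the peak of an interference-free ramp can be globally stable for all on times above $T_0$ if and only if the ramp slope is at least $2AS$. Here $S$ is given by elliptic integrals, and $S\sim4\omega_le^{-\omega_lT_0/2}$ for large $\omega_lT_0$. One linear filter attains this limit.

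(ii) For a ramp slope known to lie in an interval, we find the exact tradeoff between settling and overshoot, both measured by the worst error ratio per cycle.

(iii) When $\omega_l$ is unknown, no fixed linear filter of length $T_0$ retains exponential rejection, but a nonlinear conditioner does. In the same per-cycle measure, a fraction $\beta$ of the exponent can be retained if and only if $\beta<\gamma=0.5808\ldots$, where $\gamma$ is the root of an explicit equation.

## I. Introduction

Shortening the on time of a current-mode converter leaves less of the inductor ramp visible beneath the ringing on the sensor. Eventually the current control loop breaks into subharmonics. Cui and Avestruz [1], [2] model this interference as an uncertainty inside the loop and call its repair *control conditioning*. They analyze and test three methods: (i) slope compensation; (ii) a first-order low-pass filter; and (iii) comparator overdrive delay. Sufficient stability criteria for the last two are proved in [3], [4]. Subharmonic boundaries for other specific compensators appear in [5].

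These analyses do not say how far conditioning can go. When all three methods fail, a fourth might succeed, or the specification might be impossible. This article decides the matter in the model of Section II-A. If the lower edge of the interference band is known, no peak-detecting controller tolerates more interference than one explicit linear filter. If the edge is unknown, nonlinear conditioning is strictly more powerful than linear filtering, and we find its exact exponent.

Several of the tools come from other fields.

- Zolotarev polynomials give optimal difference patterns for antenna arrays [6], [7]. The extremal function in Theorem 1 is their continuous counterpart, constructed by the comb method of Akhiezer and Levin; see [8].
- The optimality of linear estimates on a symmetric convex class is Smolyak's principle in optimal recovery [9].
- Analyzing adaptation through pairs of classes follows Cai and Low [10]. Taking a min–max of pairwise linear estimates follows Juditsky and Nemirovski [11].

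The contributions here are the closed-loop limits in Theorems 2–4 and the sharp exponent in Theorem 5.

Section II states the limits and the designs that attain them. Section III compares these designs with the three existing methods, and Section IV concludes. All proofs are in the appendices.

## II. Limits and Design of Control Conditioning

### A. The Current Control Loop with an Arbitrary Controller

We use the constant off-time model of [1], [2]. Constant on-time valley control follows by reversing signs. Let $x[n]$ be the valley current minus the constant current command, and measure $t$ from turn-on. The sensor output relative to the command, and the next valley, are

$$
y_n(t)=x[n]+m_1t+w(t),\qquad x[n+1]=x[n]+m_1\big(t_{\rm on}[n]-T_{\rm on}\big). \tag{1}
$$

Here $m_1$ and $m_2$ are the rising and falling slopes, and $T_{\rm on}=m_2T_{\rm off}/m_1$ is the steady-state on time. A *plant* is a triple $(m_1,T_{\rm on},w)$. A design must work for every $T_{\rm on}>T_0$, where $T_0>0$ is specified.

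**Definition 1.** $\mathcal W(A,\omega_l)$ is the set of real functions $w(t)=\int e^{j\omega t}\,dW(\omega)$, where $W$ is a complex measure on $\{|\omega|\ge\omega_l\}$ of total variation at most $A$.

For a sum of tones, $A$ bounds the sum of the amplitudes. This is the interference of [1, Definition 2] with the lower frequency bound of [2], except that spectral lines are allowed and no upper frequency bound is prescribed. Our impossibility results use the absence of an upper bound. On a bounded time interval, every member of the class is band-limited interference plus an arbitrarily small residual.

**Definition 2.** A *controller* is any deterministic rule that chooses a finite $t_{\rm on}[n]\ge0$ from $y_n$ and from the sensor records of the earlier on times. It must be causal: if, after the same records, two waveforms agree on $[0,T]$ and one receives an on time below $T$, then the other receives the same on time.

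The controller may have a clock and unlimited memory, and it need not be continuous. It learns about the plant only through the sensor.

The loop is *stable* if some equilibrium $X$ is Lyapunov stable and attracts the solution from every $x[0]$. It has *pole range* $[a_{\min},a_{\max}]$, where $a_{\max}<1$, if it is stable and every solution starting near $X$ satisfies

$$
x[n+1]-X=a[n]\,(x[n]-X),\qquad a[n]\in[a_{\min},a_{\max}],\quad n\ge0. \tag{2}
$$

For a smooth controller without memory between cycles, $a[n]$ tends to the usual closed-loop pole. As in [2], the worst-case settling and overshoot are

$$
N_w=\frac{4}{\big|\ln\max(|a_{\min}|,|a_{\max}|)\big|},\qquad O_w=\max(-a_{\min},0).
$$

Condition (2) covers every cycle, including the first. It does not measure the eventual rate of a controller that spends several cycles identifying the plant.

**Definition 3.** A controller is *peak detecting* if there is a function $d$ with the following property. Suppose that $y_0,\dots,y_n$ are ramps $\xi_i+\mu t$ with arbitrary offsets and a common slope $\mu>0$. Then $t_{\rm on}[n]=(d(\mu)-\xi_n)/\mu$ whenever this number exceeds $T_0$.

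In words, without interference the peak equals the command plus an offset that depends only on the slope. The ideal comparator has this property. The overdrive comparator has it at each slope for which its delay is at most $T_0$. Slope compensation gives it up. Only Theorem 2 assumes it.

All of our designs form a conditioned signal $u_n(t)$ and use first-event triggering:

$$
t_{\rm on}[n]=\inf\{t\ge T_0:\ u_n(t)\ge0\}. \tag{3}
$$

### B. Zolotarev Filter Conditioning

A *filter of length $T$* is a real $h\in L^2[0,T]$ that is symmetric about $T/2$ and has integral one. Its response is $H(\omega)=\int h(t)\cos\omega(t-T/2)\,dt$. For $t\ge T$,

$$
(h*y_n)(t)=x[n]+m_1(t-T/2)+\int H(\omega)e^{j\omega(t-T/2)}\,dW(\omega). \tag{4}
$$

The interference therefore changes the filtered slope by at most $A\sup_{|\omega|\ge\omega_l}|\omega H(\omega)|$.

Let $K(k)$ and $E(k)$ be the complete elliptic integrals of modulus $k$, and let $k'=\sqrt{1-k^2}$. Define

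$$
S(T,\omega_l)=
\begin{cases}
2/T, & \omega_lT\le\pi,\\[3pt]
\omega_l\,k'/E(k),\ \text{ where } K(k)=\omega_lT/2, & \omega_lT>\pi.
\end{cases} \tag{5}
$$

This function is continuous, and it is strictly decreasing in $T$. As $k\to1$, we have $K=\ln(4/k')+o(1)$ and $E\to1$. Hence

$$
S(T,\omega_l)\sim4\omega_le^{-\omega_lT/2}\qquad(\omega_lT\to\infty). \tag{6}
$$

**Theorem 1.** Let $T,\omega_l>0$ and $S=S(T,\omega_l)$.

(a) Some filter of length $T$ has $|H|\le1$ on the real axis and $|\omega H(\omega)|\le S$ for $|\omega|\ge\omega_l$.

(b) Some $w_T\in\mathcal W(1,\omega_l)$ satisfies $w_T(t)=S\cdot(t-T/2)$ for all $t\in[0,T]$.

(c) No filter of length $T$ satisfies the second bound in (a) with a smaller constant.

Appendix A gives both objects explicitly. We call the filter the *Zolotarev filter*. For $\omega_lT\le\pi$, it is the moving average and $w_T$ is a triangular wave.

Part (b) explains why all controllers face a limit. Interference can imitate a slope change of $AS$ exactly, throughout the on time. Part (a) shows that, after filtering, it can do nothing worse.

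**Theorem 2.** Fix $m_1,A,\omega_l,T_0>0$ and put $\sigma=AS(T_0,\omega_l)$. A peak-detecting controller that is stable for every $T_{\rm on}>T_0$ and every $w\in\mathcal W(A,\omega_l)$ exists if and only if

$$
m_1\ge2\sigma. \tag{7}
$$

When (7) holds, one such controller is (3) with $u_n=h*y_n$, where $h$ is the Zolotarev filter of length $T_0$. It has pole range

$$
\left[-\frac{\sigma}{m_1-\sigma},\ \frac{\sigma}{m_1+\sigma}\right], \tag{8}
$$

and its steady-state peak is within $\min(A,\sigma/\omega_l)$ of the command plus $m_1T_0/2$.

The proof is in Appendix B. The filter depends on neither $A$ nor $m_1$. Solving (7) for $T_0$ gives the high frequency limit.

**Corollary 1.** The least $T_0$ for which the controller in Theorem 2 exists is

$$
T^*=
\begin{cases}
4A/m_1, & 4A\omega_l\le\pi m_1,\\[3pt]
2K(k)/\omega_l,\ \text{ where } E(k)/k'=2A\omega_l/m_1, & 4A\omega_l>\pi m_1.
\end{cases} \tag{9}
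$$

As $A\omega_l/m_1\to\infty$, we have $\omega_lT^*=2\ln(8A\omega_l/m_1)+o(1)$.

Thus the required on time grows only logarithmically with large interference amplitudes.

### C. Settling and Overshoot

A controller that gives up peak detection can remain stable beyond (7). Its transient performance is still limited by the same quantity $\sigma$.

**Theorem 3.** Let $\sigma=AS(T_0,\omega_l)$, let $0<m_-\le m_+$, and let $-1<a_{\min}\le a_{\max}<1$. A controller with pole range $[a_{\min},a_{\max}]$ for all $m_1\in[m_-,m_+]$, $T_{\rm on}>T_0$ and $w\in\mathcal W(A,\omega_l)$ exists if and only if

$$
\frac{1-a_{\min}}{1-a_{\max}}\ \ge\ \kappa:=\min\left\{\frac{m_+}{m_-},\ 1+\frac{2\sigma}{m_-}\right\}. \tag{10}
$$

When (10) holds, one such controller uses the Zolotarev filter $h$ and (3) with

$$
u_n(t)=(h*y_n)(T_0)+\int_{T_0}^t\frac{\min\{m_+,\ (h*y_n)'(s)+\sigma\}}{1-a_{\min}}\,ds. \tag{11}
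$$

The proof is in Appendix B. Consequently, specifications $N_w\le N$ and $O_w\le O$, with $0<N<\infty$ and $O\ge0$, can be met exactly when

$$
1+\min\{O,e^{-4/N}\}\ge\kappa\,(1-e^{-4/N}).
$$

This is the attainable region in the overshoot–settling plane used for comparisons in [2].

Theorem 3 imposes no requirement on static accuracy. If the slope is known exactly, then $\kappa=1$ and deadbeat control is possible. This is the familiar practice of sampling the current once and emulating the ramp.

### D. Min–Max Conditioning for an Unknown Band

A controller may be designed before the layout fixes the ringing frequencies. We therefore ask for one controller that benefits from a high band edge without being told $\omega_l$, $A$ or $m_1$.

**Definition 4.** Let $\phi$ be positive and continuous on $(0,\infty)$. A controller *achieves the rejection profile $\phi$* if it has pole range $[-\rho,\rho]$, where

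$$
\rho=\frac{A\phi(\omega_l)}{m_1-A\phi(\omega_l)},
$$

for all $\omega_l>0$, $A\ge0$, $m_1>2A\phi(\omega_l)$, $T_{\rm on}>T_0$ and $w\in\mathcal W(A,\omega_l)$.

The next theorem shows that band edges need only be considered two at a time.

**Theorem 4.** Some controller achieves $\phi$ if and only if, for all $p,q>0$, there is a filter $h_{pq}=h_{qp}$ of length $T_0$ with

$$
|\omega H_{pq}(\omega)|\le\phi(r)\quad\text{for } |\omega|\ge r,\quad r\in\{p,q\}. \tag{12}
$$

In that case $\phi$ is achieved by the peak-detecting controller (3) with

$$
u_n(t)=\inf_p\sup_q\,(h_{pq}*y_n)(T_0)+\int_{T_0}^t\inf_p\sup_q\,(h_{pq}*y_n)'(s)\,ds, \tag{13}
$$

where $p$ and $q$ range over the positive rationals. Its steady-state peak is within $A\phi(\omega_l)(1/\omega_l+T_{\rm on}-T_0)$ of the command plus $m_1T_0/2$.

The proof is in Appendix C. For an explicit design, let $h_{pq}$ be the cascade of the Zolotarev filters of length $T_0/2$ for the edges $p$ and $q$. Each has gain at most one, so Theorem 1(a) gives the following.

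**Corollary 2.** The profile $\phi(\omega)=S(T_0/2,\omega)$ is achievable.

Doubling $T_0$ therefore always compensates for not knowing the band. Cascading is not optimal, however. Let $\gamma=0.5808\ldots$ be the solution in $(0,1)$ of

$$
\gamma=\int_\gamma^1\sqrt{\frac{s^2-\gamma^2}{1-s^2}}\;ds. \tag{14}
$$

The solution is unique because the right side decreases continuously from 1 to 0.

**Theorem 5.** Fix $T_0>0$ and $\beta>0$. A profile

$$
\phi(\omega)=Ce^{-\beta\omega T_0/2} \tag{15}
$$

is achievable for some $C<\infty$ if and only if $\beta<\gamma$. No profile (15) is achieved by (3) with $u_n=h*y_n$, where $h$ is a fixed integrable impulse response on $[0,T_0]$ with integral one.

The proof is in Appendix D. By (6), the corresponding threshold for a known band is 1. Not knowing the band therefore costs a factor $1/\gamma\approx1.72$ in the exponent.

The filters in the proof also satisfy $|\omega H_{pq}(\omega)|\le C$ at every real frequency. An added component of total amplitude $A_0$, at any frequencies, thus changes the slope of (13) by at most $CA_0$.

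## III. Comparing the Control Conditioning Methods

Table I evaluates (7). It gives the smallest ratio of ramp height to interference amplitude at which any peak-detecting controller can guarantee stability.

**Table I. Exact stability limit**

| $\omega_lT_0/2\pi$ | $\le0.5$ | 0.75 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|---|
| Least $m_1T_0/A$ | 4 | 3.29 | 2.12 | 0.676 | 0.188 | 0.0122 |

For a constant command, the three methods of [2] trigger when the following quantities first reach zero:

- for slope compensation, $y_n(t)+m_st$;
- for the low-pass filter, the solution of $\tau\dot u=y_n-u$ with a fixed initial value $u(0)<0$;
- for comparator overdrive delay, $\max_{0\le s\le t}\int_s^ty_n-V_{\rm trig}\tau$, where $V_{\rm trig}\tau>0$.

**Proposition 1.** Fix $m_1,T_{\rm on},A,\omega_l>0$. Suppose that one of these methods, with any tuning, has pole range $[-\rho,\rho]$ for every $w\in\mathcal W(A,\omega_l)$. Then

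$$
\frac{\rho}{1-\rho^2}\ge\frac{A}{m_1T_{\rm on}}.
$$

The proof is in Appendix E. This floor is independent of $\omega_l$, whereas (8) shrinks exponentially as $\omega_l$ grows.

The minimum on times can also be compared. The value certified for the overdrive comparator by [2, Theorems 4 and 5] is at least $4A/m_1$ for every band edge.

As an illustration, take the 8.33 A/µs sensed slope of the prototype in [2], and read its listed 4 mV across 10 mΩ as $A=0.4$ A. The certified sensing interval is then at least 192 ns. Formula (9) gives 154 ns for the listed 5 MHz band edge, and 62 ns for a 20 MHz edge. These are calculated values.

## IV. Conclusion

For the loop (1) with the interference of Definition 1, we determined the shortest on time available to peak-detecting control. We also determined the attainable per-cycle settling and overshoot, and the exact exponential cost of an unknown band. The necessity statements cover nonlinear controllers with memory, and each has a matching construction.

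Fixed-frequency modulation, the outer voltage loop, and ringing that depends on earlier on times are outside the model. The conditioner in Theorem 5 uses a countable filter bank, and its constant $C$ has not been optimized.

## Appendix A. Proof of Theorem 1

We use two classical facts [12].

- **Paley–Wiener theorem.** The Fourier transforms of $L^2[-T/2,T/2]$ are exactly the entire functions of exponential type at most $T/2$ that are square integrable on $\mathbb R$.
- **Phragmén–Lindelöf bound.** An entire function of type at most $T/2$ that is bounded by $M$ on $\mathbb R$ is bounded by $Me^{T|\operatorname{Im}z|/2}$ on $\mathbb C$.

In particular, suppose that $F$ is odd, entire of type at most $T/2$, real and bounded on $\mathbb R$, and has $F'(0)=1$. Then $F(z)/z$ is the response of a filter of length $T$.

Rescale time so that $T=2$, and write $b=\omega_l$.

**Step 1: the phase function.** Suppose first that $b>\pi/2$. Choose $k$ with $K=K(k)=b$. Write $E=E(k)$, $K'=K(k')$ and $E'=E(k')$. Set

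$$
\alpha=bk',\qquad c^2=\frac{b^2E}{K},\qquad R(z)=\sqrt{(\alpha^2-z^2)(b^2-z^2)},\qquad \theta(z)=\int_0^z\frac{c^2-s^2}{R(s)}\,ds .
$$

The root is analytic off the two gaps $\pm[\alpha,b]$, with $R(0)>0$. Thus $R\sim-z^2$ at infinity.

The substitutions $s=b\sqrt{1-k^2\sin^2\varphi}$ and $s=\alpha\sin\varphi$ give

$$
\int_\alpha^b\frac{ds}{|R|}=\frac Kb,\quad \int_\alpha^b\frac{s^2ds}{|R|}=bE,\quad \int_0^\alpha\frac{ds}{R}=\frac{K'}b,\quad \int_0^\alpha\frac{s^2ds}{R}=b(K'-E').
$$

The first two identities show that $\alpha<c<b$ and that $\theta'$ integrates to zero along each gap. Hence $\theta$ is single valued off the gaps. It is odd, and $\theta(z)=z+O(1/z)$.

The last two identities and Legendre's relation give

$$
\theta(\alpha)=\frac bK\,(EK'+E'K-KK')=\frac\pi2 .
$$

Also, $\theta'(0)=c^2/(\alpha b)=1/S$.

Along the real axis, $\theta$ behaves as follows.

- On $[0,\alpha]$ it increases from $0$ to $\pi/2$.
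- On the upper and lower sides of $(\alpha,b)$ it equals $\pi/2\pm j\eta$, where $\eta(x)=\int_\alpha^x(c^2-s^2)|R|^{-1}ds>0$.
- On $[b,\infty)$ it increases from $\pi/2$ to infinity.

The bounded harmonic function $\operatorname{Im}(\theta-z)$ has nonnegative boundary values on the upper half-plane. Therefore $\theta$ is nonreal off the real axis.

**Step 2: the filter.** The function $\sin\theta$ has the same value $\cosh\eta$ on both sides of $(\alpha,b)$, and it is odd. It is therefore entire, of type one. Define

$$
H(z)=S\,\frac{\sin\theta(z)}{z}. \tag{16}
$$

This is a filter response, and $|\omega H(\omega)|\le S$ for $|\omega|\ge b$.

Its zeros $\pm z_i$ are real and lie outside $[-b,b]$. Hadamard's factorization gives $H=\prod(1-z^2/z_i^2)$, so $0<H\le1$ on $[-b,b]$. Elsewhere on $\mathbb R$, $|H|\le S/b=k'/E<1$.

For $b\le\pi/2$, take $\theta(z)=z$ and $S=1$ in (16). This proves (a).

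**Step 3: the interference.** We follow the classical interpolation proof of Bernstein's inequality. Put

$$
\Phi(z)=\frac{(b^2-z^2)\cos\theta(z)}{R(z)}
$$

when $b>\pi/2$, and put $\Phi(z)=\cos z$ otherwise.

In the first case, both $\cos\theta$ and $R$ change sign across the gaps. Both vanish to exact order $1/2$ at the four endpoints. So in either case $\Phi$ is even and entire, with $\Phi(0)>0$. Its zeros are simple and lie at $\pm\omega_i$, where

$$
\omega_i\ge b,\qquad \theta(\omega_i)=\pi/2+i\pi,\qquad i=0,1,\dots
$$

On the circles $|z|=N\pi$, for large integers $N$, $|\Phi(z)|$ is at least a fixed positive multiple of $e^{|\operatorname{Im}z|}$.

Let $G$ be odd and entire, with $G(z)=O(e^{|\operatorname{Im}z|})$. The integrals of $G/(z^2\Phi)$ over these circles tend to zero. The residue theorem gives

$$
G'(0)=\sum_{i\ge0}c_iG(\omega_i),\qquad c_i=-\frac{2\Phi(0)}{\omega_i^2\,\Phi'(\omega_i)}. \tag{17}
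$$

The sign of $c_i$ is $(-1)^i$. Taking $G=\sin\theta$ therefore gives $\sum|c_i|=1/S$.

Taking $G(z)=\sin z(t-1)$, for $0\le t\le2$, gives

$$
w_T(t):=S\sum_ic_i\sin\omega_i(t-1)=S\cdot(t-1).
$$

The amplitudes sum to one, which proves (b).

Finally, if a filter has $|\omega H|\le\widetilde S$ for $|\omega|\ge b$, then (17) with $G=zH$ gives $1\le\widetilde S/S$. This proves (c). ∎

The monotonicity stated after (5) follows from

$$
\frac{d}{dk}\frac{k'}{E}=-\frac{E-k'^2K}{kk'E^2},
$$

which is negative because $c>\alpha$.

## Appendix B. Proofs of Theorems 2 and 3

**Lemma 1.** Let $T_{\rm on}>T_0$ and $u_n(t)=x[n]+\zeta(t)$ for $t\ge T_0$. Suppose that every secant slope of $\zeta$ exceeds $m_1/2$ and lies in $[g_-,g_+]\subset(0,\infty)$. Then (3) gives the pole range $[1-m_1/g_-,\,1-m_1/g_+]$, with equilibrium $X=-\zeta(T_{\rm on})$.

*Proof.* If $x\le-\zeta(T_0)$, then $\zeta(t_{\rm on})=-x$. Hence $x-X=-g\,(t_{\rm on}-T_{\rm on})$ for a secant slope $g$. By (1), the error is multiplied by $1-m_1/g\in(-1,1)$. This case covers a neighborhood of $X$.

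If $x>-\zeta(T_0)$, then $t_{\rm on}=T_0$, so $x$ decreases by $m_1(T_{\rm on}-T_0)$. This decrease is less than $2(x-X)$, because

$$
x-X>\zeta(T_{\rm on})-\zeta(T_0)>m_1(T_{\rm on}-T_0)/2 .
$$

The cycle map is thus continuous and strictly reduces $|x-X|$ whenever $x\ne X$. Lyapunov stability follows at once, and compactness gives convergence. ∎

**Lemma 2.** Suppose that $w_1-w_2=c+st$ on $[0,T]$, where $s\ge0$ and $T>T_{\rm on}$. Suppose that one controller has pole range $I_1$ on $(m,T_{\rm on},w_1)$ and pole range $I_2$ on $(m+s,T_{\rm on},w_2)$. Then there are $a_1\in I_1$ and $a_2\in I_2$ with

$$
\frac{1-a_2}{1-a_1}=1+\frac sm .
$$

*Proof.* The first plant in state $x$ and the second in state $x+c$ produce the same waveform on $[0,T]$.

Start the first plant at its equilibrium $X_1$. Every on time is then $T_{\rm on}$. By causality and induction, the second plant started at $X_1+c$ receives the same on times, so its state is constant. Global attraction forces $X_2=X_1+c$.

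Now start the plants at $X_1+\varepsilon$ and $X_2+\varepsilon$, with $\varepsilon\neq0$ small. The first on time of the first plant is $T_{\rm on}-(1-a_1)\varepsilon/m$ for some $a_1\in I_1$. This is less than $T$, so the second plant receives it too. It must also equal $T_{\rm on}-(1-a_2)\varepsilon/(m+s)$ for some $a_2\in I_2$. ∎

**Proof of Theorem 2.** Assume (7). By (4), the filter controller is peak detecting with $d(\mu)=\mu T_0/2$, and $|\zeta'-m_1|\le\sigma$.

To cover equality in (7), we show that no secant slope of $\zeta$ equals $m_1-\sigma$. Write $\zeta'-m_1=\int e^{j\omega t}dW_1$, where $\|W_1\|\le\sigma$ and $W_1(\{0\})=0$. Such a secant would force this integral to equal $-\sigma$ on an interval. Equality in the triangle inequality then gives $e^{j\omega t}dW_1=-d|W_1|$ for each $t$ in that interval. Choosing two incommensurable time differences confines $W_1$ to $\{0\}$, a contradiction.

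Lemma 1 now gives stability and (8). The static bound follows from (4), since $|H|\le\min(1,S/\omega_l)$ on the band.

Conversely, suppose that $m_1<2\sigma$. By continuity of $S$, choose $T>T_0$ and $s\in(m_1/2,m_1)$ with $s\le AS(T,\omega_l)$. Theorem 1(b) supplies an admissible $w$ that equals $-s(t-T/2)$ on $[0,T]$. On that interval the sensor shows an exact ramp of slope $\mu=m_1-s\in(0,m_1/2)$.

Take $T_{\rm on}\in(T_0,T)$ and put $X=d(\mu)-\mu T_{\rm on}-sT/2$. As long as

$$
|x[n]-X|<\mu\min(T_{\rm on}-T_0,\ T-T_{\rm on}),
$$

peak detection and causality force $t_{\rm on}[n]=T_{\rm on}-(x[n]-X)/\mu$. The error is then multiplied each cycle by $1-m_1/\mu<-1$. Thus $X$ is an unstable equilibrium, and no other equilibrium can attract it. ∎

**Proof of Theorem 3.** For necessity, take $T_0<T_{\rm on}<T$ and

$$
s=\min\{m_+-m_-,\ 2AS(T,\omega_l)\}.
$$

Theorem 1(b) gives admissible $w_1=-w_2$ whose difference is $s(t-T/2)$ on $[0,T]$. Lemma 2 yields $(1-a_{\min})/(1-a_{\max})\ge1+s/m_-$. Letting $T\downarrow T_0$ gives (10).

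For sufficiency, the numerator in (11) lies between $m_1$ and $\min(m_+,m_1+2\sigma)\le\kappa m_1$. By (10), the integrand lies between $m_1/(1-a_{\min})>m_1/2$ and $m_1/(1-a_{\max})$. Lemma 1 applies. ∎

## Appendix C. Proof of Theorem 4

**Lemma 3.** Let $F$ be entire, of type at most $T/2$, and bounded on $\mathbb R$. Let $\Sigma\subset\mathbb R$ be closed and contain a half-line. Let $v$ be continuous on $\mathbb C$ and harmonic off $\Sigma$, with $v-|\operatorname{Im}z|$ bounded. If $|F|\le Me^{Tv/2}$ on $\Sigma$, then this inequality holds on $\mathbb C$.

*Proof.* The function $\ln|F|-Tv/2$ is subharmonic off $\Sigma$. It is bounded above by the Phragmén–Lindelöf bound. The maximum principle therefore applies, with infinity as the single exceptional boundary point. ∎

The function $v=\operatorname{Re}\sqrt{p^2-z^2}$ lies between $|\operatorname{Im}z|$ and $p+|\operatorname{Im}z|$. With this choice, Lemma 3 gives

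$$
|F(z)|\le e^{T(p+|\operatorname{Im}z|)/2}\sup_{|\omega|\ge p}|F(\omega)|. \tag{18}
$$

**Sufficiency.** Let $w\in\mathcal W(A,\omega_l)$ and $D_{pq}=(h_{pq}*y_n)'$. For $t>T_0$, each $D_{pq}$ is continuous, causal and independent of $x[n]$. Their countable inf–sup is measurable.

For rational $r\le\omega_l$, condition (12) gives

$$
m_1-A\phi(r)\le\inf_pD_{pr}\le\inf_p\sup_qD_{pq}\le\sup_qD_{rq}\le m_1+A\phi(r).
$$

Let $r\uparrow\omega_l$. The integrand of (13) is then within $A\phi(\omega_l)$ of $m_1$.

The same argument shows that the first term of (13) is $x[n]+m_1T_0/2$ plus an error of size at most $A\phi(\omega_l)/\omega_l$. This error is independent of $x[n]$.

Lemma 1 gives the profile, and integration gives the static bound. Setting $w=0$ gives peak detection.

**Necessity.** Fix $p,q>0$ and $T>T_0$. Let $\mathcal B\subset C[0,T]$ consist of the functions $c+w_1-w_2$ with

$$
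c\in\mathbb R,\quad w_1\in\mathcal W(A_1,p),\quad w_2\in\mathcal W(A_2,q),\quad A_1\phi(p)+A_2\phi(q)\le1 .
$$

This set is convex and symmetric.

It is also closed. Along a uniformly convergent sequence, the constants and spectral measures are bounded. Pass to a subsequence on which the constants and amplitude bounds converge and the measures converge weak-*. The limits obey the same constraints. Testing against smooth functions supported in $(0,T)$, whose Fourier transforms vanish at infinity, shows that they represent the uniform limit.

Next, the function $st$ is not in $\mathcal B$ for any $s>1$. Otherwise, apply Lemma 2 to $\varepsilon w_1$ and $\varepsilon w_2$, with slopes $m$ and $m+\varepsilon s$ and with $T_{\rm on}\in(T_0,T)$. If $\rho_1$ and $\rho_2$ are the bounds in Definition 4, then

$$
1+\frac{\varepsilon s}{m}\le\frac{1+\rho_2}{1-\rho_1}\le1+\frac{\varepsilon}{m}+O(\varepsilon^2).
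$$

This is false for small $\varepsilon>0$.

By Hahn–Banach separation, there is a real measure $\nu$ on $[0,T]$ with

$$
\sup_{f\in\mathcal B}\int f\,d\nu<s\int t\,d\nu .
$$

Since $\mathcal B$ contains every constant, $\int d\nu=0$ and $\int t\,d\nu>0$. Normalize the latter integral to one, and put

$$
F(z)=\int\sin z(t-T/2)\,d\nu(t).
$$

This function is odd, real on $\mathbb R$, and of type at most $T/2$, with $F'(0)=1$.

For $r\in\{p,q\}$ and $|\omega|\ge r$, the functions $\pm\sin\omega(t-T/2)/\phi(r)$ lie in $\mathcal B$. Hence $|F(\omega)|\le s\phi(r)$.

Let $s\downarrow1$ and $T\downarrow T_0$. By (18) and Montel's theorem, a subsequence converges locally uniformly to a function $F$ of type at most $T_0/2$. Then $F(z)/z$ is a filter response satisfying (12). ∎

## Appendix D. Proof of Theorem 5

Rescale time so that $T_0=2$.

**Step 1: a comparison function.** On the closed upper half-plane, define

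$$
\Theta(z)=\int_0^z\sqrt{\frac{\gamma^2-s^2}{1-s^2}}\;ds,\qquad\Theta'(0)=\gamma .
$$

Then $\Theta(z)=z+O(1)$ and $\Theta(-\bar z)=-\overline{\Theta(z)}$. The derivative is positive on $(0,\gamma)$ and on $(1,\infty)$. On $(\gamma,1)$ it is $-j$ times the integrand of (14).

For $B>0$, put $\Theta_B(z)=B\Theta(z/B)$ and $V_B=\operatorname{Im}\Theta_B$. Extend $V_B$ by $V_B(\bar z)=V_B(z)$. By reflection, $V_B$ is continuous on $\mathbb C$ and harmonic off

$$
\Sigma_B=[-\gamma B,\gamma B]\cup\{\omega\in\mathbb R:|\omega|\ge B\}.
$$

It is nonpositive on $\mathbb R$, and (14) gives

$$
V_B(\omega)=0\quad(|\omega|\le\gamma B),\qquad V_B(\omega)=-\gamma B\quad(|\omega|\ge B). \tag{19}
$$

Furthermore,

$$
V_B(z)\le|\operatorname{Im}z|,\qquad V_B(jy)\ge\gamma y\quad(y\ge0),\qquad\lim_{B\to\infty}V_B(z)=\gamma|\operatorname{Im}z| . \tag{20}
$$

The first statement is the maximum principle for the bounded function $V_B-\operatorname{Im}z$ in the upper half-plane. The second follows from $\Theta'(jy)\ge\gamma$, and the third from $\Theta'(0)=\gamma$.

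In the upper half-plane we also have

$$
|\Theta_B'(z)|^2\le1+\frac{B^2}{|z^2-B^2|}\le1+\frac{B}{\operatorname{Im}z}.
$$

Integrating vertically from the real axis gives

$$
V_B(\omega+j)\le-\gamma B+1+2\sqrt B\qquad(|\omega|\ge B). \tag{21}
$$

**Step 2: no $\beta\ge\gamma$ is achievable.** Suppose that one is. Theorem 4 then gives filters satisfying (12) with $\phi(r)=Ce^{-\gamma r}$.

Fix $p$, and put $F_q(z)=zH_{pq}(z)$ and $M=Ce^p$. By (18), $|F_q|\le M$ on $\mathbb R$. Also $|F_q|\le Me^{-\gamma q}$ for $|\omega|\ge q$. Lemma 3 and (19) therefore give

$$
|F_q(z)|\le Me^{V_q(z)}\qquad(z\in\mathbb C).
$$

Let $q\to\infty$. By (20) and Montel's theorem, a subsequence converges to a function $F$ with $|F(z)|\le Me^{\gamma|\operatorname{Im}z|}$. Thus $F(z)/z$ is the response of a filter of length $2\gamma$. It still satisfies $|F(\omega)|\le Ce^{-\gamma p}$ for $|\omega|\ge p$.

Theorem 1(c) and (6) now give

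$$
Ce^{-\gamma p}\ge S(2\gamma,p)\sim4pe^{-\gamma p},
$$

which fails for large $p$.

**Step 3: an entire function that follows $V_B$.** We use the classical device of rounding a zero-counting function [13]. Constants $C_0,C_1,\dots$ below are independent of $B$, $p$ and $q$.

For $t\ge0$, let $n(t)=\operatorname{Re}\Theta_B(t)/\pi$. This function is continuous, nondecreasing and unbounded. Since $\Theta(z)/z$ is bounded, $n(t)\le C_0t$. Define

$$
t_i=\min\{t:n(t)=i\},\qquad f_B(z)=\prod_{i\ge1}\left(1-\frac{z^2}{t_i^2}\right).
$$

The Schwarz integral formula for the bounded function $\Theta_B(z)/z$ reads

$$
\frac{\Theta_B(z)}{z}=\frac1j\int_0^\infty\frac{n(t)}{t}\,\frac{2z}{t^2-z^2}\,dt\qquad(\operatorname{Im}z>0).
$$

There is no imaginary constant, because both sides are real on the imaginary axis. Put

$$
P(z,t)=\operatorname{Re}\frac{2z^2}{t(z^2-t^2)}=\operatorname{Re}\left(\frac2t-\frac1{t-z}-\frac1{t+z}\right).
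$$

Since $P=-\partial_t\ln|1-z^2/t^2|$, we obtain

$$
V_B(z)=\int_0^\infty n(t)P\,dt,\qquad\ln|f_B(z)|=\int_0^\infty\lfloor n(t)\rfloor P\,dt .
$$

The difference is at most $\int_0^\infty\min(C_0t,1)|P|\,dt$ in absolute value. For $\operatorname{Im}z\ge1$, split this integral into three parts.

- On $(0,1)$, $|P|\le2/t+2$. The contribution is at most $3C_0$.
- On $(1,2|z|)$, the three fractions contribute at most $2\ln(2|z|)+4\operatorname{arsinh}(3|z|)$.
- On $(2|z|,\infty)$, $|P|\le8|z|^2/(3t^3)$. The contribution is at most $1/3$.

Consequently,

$$
\big|\ln|f_B(z)|-V_B(z)\big|\le C_1+6\ln|z|\qquad(\operatorname{Im}z\ge1). \tag{22}
$$

The zeros of $f_B$ are real, so $|f_B(\omega+jy)|$ increases with $|y|$. Together with (20)–(22), this shows that $f_B$ has type at most one and that

$$
\begin{aligned}
|f_B(\omega)|&\le C_2(1+|\omega|)^6 &&(\omega\in\mathbb R),\\
|f_B(\omega)|&\le C_2(1+|\omega|)^6e^{-\gamma B+2\sqrt B} &&(|\omega|\ge B),\\
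f_B(jy)&\ge C_2^{-1}(1+y)^{-6}e^{\gamma y} &&(y\ge0).
\end{aligned} \tag{23}
$$

For $y<1$, the last line uses $f_B(jy)\ge1$.

**Step 4: every $\beta<\gamma$ is achievable.** Given $0<p<q$, put $B=\sqrt{q^2-p^2}$. Using the substitution familiar from Taylor's line-source design [14], define

$$
G_{pq}(z)=\frac{f_B\big(\sqrt{z^2-p^2}\big)}{f_B(jp)} .
$$

Since $f_B$ is even, $G_{pq}$ is entire. It is even, real on $\mathbb R$, and of type at most one. It satisfies $G_{pq}(0)=1$ and $0<G_{pq}\le1$ on $[-p,p]$.

For $|\omega|\ge p$, the argument of $f_B$ is real. For $|\omega|\ge q$, its modulus is at least $B$. Since $B\le q\le p+B$, the bounds (23) give

$$
|G_{pq}(\omega)|\le C_3(1+|\omega|)^{12}e^{-\gamma r+2\sqrt r}\quad\text{for }|\omega|\ge r,\quad r\in\{0,p,q\}.
$$

Choose $\lambda\in(\beta/\gamma,1)$, put $\varepsilon=(1-\lambda)/13$, and set

$$
H_{pq}(z)=G_{\lambda p,\lambda q}(\lambda z)\left(\frac{\sin\varepsilon z}{\varepsilon z}\right)^{13}.
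$$

This function has type at most one, and $H_{pq}(0)=1$. For $|\omega|\ge r$ and $r\in\{0,p,q\}$,

$$
|\omega H_{pq}(\omega)|\le C_4(\lambda)\,e^{-\lambda\gamma r+2\sqrt r}\le Ce^{-\beta r},
$$

where $C$ does not depend on $p$ or $q$. For $p=q$, use the filter for any larger second index. Thus (12) holds, and Theorem 4 supplies the controller.

**Step 5: linear filters.** Suppose that $u_n=h*y_n$ achieves $\phi$, and let $\hat h$ be the Fourier transform of $h$.

Take a tone of frequency $\omega>0$ and small amplitude $A$. Choose its phase so that the filtered slope at $T_{\rm on}$ is $m_1-\delta$, where $\delta=A\omega|\hat h(\omega)|$. The closed-loop pole is $-\delta/(m_1-\delta)$. Definition 4 with $\omega_l=\omega$ then forces $\omega|\hat h(\omega)|\le\phi(\omega)$.

Under (15), $\hat h$ decays exponentially. Hence $h$ agrees almost everywhere with a real-analytic function on $\mathbb R$. Since $h$ has compact support, it vanishes. This contradicts $\int h=1$. ∎

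## Appendix E. Proof of Proposition 1

Start at $X+\varepsilon$ with $\varepsilon>0$ small, and put $g=-\varepsilon/(t_{\rm on}[0]-T_{\rm on})$. By (2), $g$ lies in

$$
\left[\frac{m_1}{1+\rho},\ \frac{m_1}{1-\rho}\right],
$$

an interval of length $2m_1\rho/(1-\rho^2)$.

For slope compensation, $g\to m_1+m_s+w'(T_{\rm on})$ as $\varepsilon\downarrow0$. This is unbounded over the admissible tones, so the hypothesis cannot hold.

For the other two methods, differentiating the trigger condition gives $g\to y(T_{\rm on})/\ell$, where $y$ is the steady-state sensor waveform. For the low-pass filter, $\ell=\tau(1-e^{-T_{\rm on}/\tau})$. For the comparator, the one-sided derivative of the maximum gives $\ell=T_{\rm on}-s$, where $s$ is the smallest maximizer. In both cases $0<\ell\le T_{\rm on}$.

Take $w=\pm A\cos\omega(t-T_{\rm on})$ and let $\omega\to\infty$. The integrals of $w$ in the trigger conditions tend to zero uniformly. Hence $X$ and $\ell$ tend to their interference-free values. For the comparator, this uses two properties of the interference-free problem: the maximum is strictly increasing in $x$ where it is positive, and the maximized integral is strictly concave in $s$.

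The two limits of $y(T_{\rm on})$ therefore differ by $2A$. The interval above must have length at least $2A/T_{\rm on}$, which is the claim. ∎
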